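# Exact Criteria for Quantile-Based Sensitivities in Rough Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential sensitivity measure is the one-sided derivative of an output risk measure along a stress on an input. We determine which measurable models admit such derivatives when the input density has a prescribed concave modulus of continuity in the stressed coordinate, relative to a fixed envelope density. The answer depends on one function, which records the roughness of the set where the loss exceeds each threshold. For losses integrable under the envelope, the Expected Shortfall sensitivity at a given level exists for every such density if and only if this function is integrable over the upper tails of the loss range. When the loss law under the envelope has no singular continuous part, the Value-at-Risk sensitivity exists at almost every level for every such density if and only if the function is finite almost everywhere for the absolutely continuous part of that law. For models of bounded variation we give explicit formulas under a domination condition. Applications include infinitely many thresholds and Brownian credit exposures.

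**Keywords:** Sensitivity analysis, Value-at-Risk, Expected Shortfall, discontinuous models, modulus of continuity, credit risk.

## 1. Introduction

To rank the inputs of a risk model, an analyst can perturb them one at a time and differentiate a risk measure of the output. The usual choices are Value-at-Risk (VaR) and Expected Shortfall (ES). Defaults, triggers and path dependence make many models discontinuous, so the existence of these derivatives needs proof.

One line of work places the regularity on the model. Hong (2009) and Hong and Liu (2009) treat outputs that are Lipschitz in the perturbation. The work closest to ours is Pesenti, Millossovich and Tsanakas (2024), henceforth PMT. Their Theorems 1 and 2 give VaR and ES sensitivities for
$$L=\sum_{j=1}^J g_j(\mathbf Z)\,\mathbf 1_{\{X_j\le d_j\}}.\tag{1}$$
They assume that the stressed distribution functions are continuously differentiable at the quantile, and that the stressed quantile is itself differentiable. Lakshtanov (2026) derives boundary corrections for expectations of piecewise smooth functions of Gaussian inputs.

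A second line places the regularity on the input law. Measure-valued differentiation (Heidergott and Volk-Makarewicz 2016) and generalised likelihood ratios (Peng et al. 2018, Glynn et al. 2021, Ren and Fu 2025) allow irregular output functions, but they differentiate the input law or its density. Cao et al. (2026) estimate sensitivities of distortion risk measures in black-box models with a continuous positive output density.

These results give sufficient conditions. We give conditions that are necessary and sufficient, over the whole range from uniformly continuous to Lipschitz input densities. To each concave modulus of continuity we attach a *roughness profile* $N$ of the model.

- Finiteness of $N$ decides whether VaR sensitivities exist at almost every level for all densities with that modulus, provided the loss law has no singular continuous part. If $N$ is locally integrable, they exist at almost every level whatever the loss law (Theorem 1).
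- For integrable losses, integrability of $N$ over upper tails decides the same question for ES at each fixed level. The loss law may have atoms, gaps and singular parts (Theorem 2).

Differentiability of the quantile is thus proved, where PMT assume it. The results also cover cases in which both the model and the density are nowhere differentiable. The criteria concern a class of densities: a particular density may give a finite sensitivity even when they fail.

Several tools are classical. Our pairing estimate descends from Young (1936). For Hölder moduli it is a weighted form of the duality of Matsaev and Solomyak (1972); see also Bouafia (2024). For general moduli we use the discretising sequences of Oskolkov and Janson, as presented in Brudnyi and Krugljak (1991), and we claim no novelty for this estimate. The coarea identity for $N$ is of the type studied by Visintin (1991). Our contribution is the exact criteria for the nonlinear functionals VaR and ES. Necessity combines a Baire category argument with one observation: a single input density can be nearly extremal for all exceedance sets at once.

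Section 2 presents the framework and the main theorems. Section 3 treats cascade sensitivities, and Section 4 treats models of bounded variation, including (1). Section 5 contains two applications. The proofs are in the Appendix.

## 2. Differential Sensitivity in Rough Models

### 2.1. Loss Model

Let $X$ be the real risk factor to be stressed. All other factors are collected in $Y$, which takes values in a $\sigma$-finite measure space $(\mathcal Y,\nu)$. We assume that $(X,Y)$ has a density $p$ with respect to $\lambda=dx\otimes\nu$. The loss is
$$L=G(X,Y),$$
where $G$ is any real measurable function. Integrals with no indicated measure are taken with respect to $\lambda$. For functions of $(x,y)$, a prime denotes the derivative in $x$, and $\Delta_su(x,y)=u(x+s,y)-u(x,y)$.

Let $F$ be the distribution function of $L$. For $\alpha\in(0,1)$ put
$$\mathrm{VaR}_\alpha(L)=q_\alpha=\inf\{t:F(t)\ge\alpha\},\qquad q_\alpha^+=\inf\{t:F(t)>\alpha\}.$$
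A level $\alpha$ is *regular* if $f(q_\alpha):=F'(q_\alpha)$ exists in $(0,\infty)$, and *irregular* otherwise.

By a *distortion* we mean a nondecreasing Lipschitz function $\varphi$ on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$, that has one-sided derivatives everywhere. We write $\dot\varphi(s;v)$ for its derivative at $s$ in direction $v$. For integrable $L$, set
$$\rho_\varphi(L)=\int_{\mathbb R}\big(\varphi(1-F(t))-\mathbf 1_{\{t<0\}}\big)\,dt .$$
The choice $\varphi(s)=s$ gives the mean, and $\varphi(s)=\min\{s/(1-\alpha),1\}$ gives $\mathrm{ES}_\alpha$.

### 2.2. Stresses and Their Regularity

**Definition 1 (Stress).** A *stress* consists of a density $p$ and densities $p_\varepsilon$, $0<\varepsilon\le\varepsilon_0$, such that $\int p_\varepsilon(x,y)\,dx=\int p(x,y)\,dx<\infty$ for all $y$. Its *flux* is
$$\psi_\varepsilon(x,y)=\frac1\varepsilon\int_{-\infty}^x(p-p_\varepsilon)(v,y)\,dv .$$
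Let $L_\varepsilon$ be the loss under $p_\varepsilon$, with distribution function $F_\varepsilon$ and quantiles $q_\alpha(\varepsilon)$. The *sensitivity* of a risk measure $\rho$ is
$$\mathcal S[\rho]=\lim_{\varepsilon\downarrow0}\frac{\rho(L_\varepsilon)-\rho(L)}{\varepsilon}.$$
We say that it *exists* if this limit exists and is finite.

PMT replace $X$ by $\kappa_\varepsilon(X)$. If $\kappa_\varepsilon$ is an increasing bijection with locally absolutely continuous inverse, this is a stress with
$$\psi_\varepsilon(x,y)=\frac1\varepsilon\int_{\kappa_\varepsilon^{-1}(x)}^xp(v,y)\,dv .\tag{2}$$
The *additive stress* is $\kappa_\varepsilon(x)=x+\varepsilon$.

To control tails, fix an *envelope* $w$. This is a strictly positive probability density, integrable in $x$ for each $y$, with
$$|\log w(x,y)-\log w(\tilde x,y)|\le\Lambda|x-\tilde x|.$$
We write $\|u\|_w=\int|u|w$. The law of $G$ under $w$ is $\mu$, with absolutely continuous part $\mu^{\rm ac}$. The law of $G$ under a density $p$ is $\mu_p$.

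A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. For measurable $\psi$, let $\|\psi\|_\omega$ be the least $K$ such that, everywhere,
$$|\psi|\le Kw,\qquad|\Delta_s\psi|\le K\omega(s)\,w\quad(0<s\le1).$$
The functions of finite norm form a Banach space $\mathcal C^\omega$. For the Lipschitz modulus $\min\{s,1\}$ we call this space $\mathrm{Lip}$. It contains $w$ and is contained in every $\mathcal C^\omega$.

**Definition 2 (Regular Stress).** A stress is *$\omega$-regular* if

1. $p\le Kw$ and $p_\varepsilon\le Kw$ for some $K$ and all $\varepsilon$;
2. $\sup_\varepsilon\|\psi_\varepsilon\|_\omega<\infty$;
3. $\psi_\varepsilon$ converges pointwise to a function $\psi$ as $\varepsilon\downarrow0$.

**Proposition 1 (Standard Stresses).** Let $\kappa_\varepsilon^{-1}(x)=x-\varepsilon k_\varepsilon(x)$, where the $k_\varepsilon$ are uniformly Lipschitz and converge pointwise to $\mathfrak K$. Suppose that either

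(a) the $k_\varepsilon$ are uniformly bounded and $p\in\mathcal C^\omega$; or

(b) $|(\log w)'|\le\Lambda/(1+|x|)$ and $(1+|x|)p\in\mathcal C^\omega$.

Then, for small $\varepsilon_0$, the stress is $\omega$-regular with $\psi=\mathfrak Kp$.

Case (a) includes additive stresses. Case (b) includes the proportional and tail stresses of PMT.

### 2.3. Roughness Profile

The measure $m=-\omega''$ is carried by $(0,1]$ and satisfies
$$\omega(s)=\int\min\{s,h\}\,m(dh),\qquad\int h\,m(dh)=1.\tag{3}$$
For measurable $u$ define
$$\Omega_u(h)=\frac1h\int_0^h\|\Delta_su\|_w\,ds,\qquad[u]_\omega=\int\Omega_u(h)\,m(dh).$$

**Definition 3 (Roughness Profile).** With $u_t=\mathbf 1_{\{G>t\}}$, the *roughness profile* is $N(t)=[u_t]_\omega\in[0,\infty]$.

Here $\|\Delta_su_t\|_w$ is the probability under $w$ that adding $s$ to $X$ moves the loss across $t$. The profile weights these probabilities according to $\omega$. Tonelli's theorem gives
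$$\int_{\mathbb R}N(t)\,dt=[G]_\omega,\qquad\int_{t_0}^\infty N(t)\,dt=[(G-t_0)_+]_\omega .$$

For the Hölder modulus $\min\{s,1\}^\gamma$, $0<\gamma<1$, the quantity $[u]_\omega$ is comparable to $\int_0^1\|\Delta_su\|_w\,s^{\gamma-2}ds$. For the Lipschitz modulus $m=\delta_1$, so every model satisfies
$$N\le1,\qquad\int_{\mathbb R}N(t)\,dt\le(1+e^\Lambda)\|G\|_w.\tag{4}$$

A threshold $t$ is *good* if $\mu(\{t\})=0$, $N(t)<\infty$, and $N$ is approximately continuous at $t$. The last condition means continuity along a set of Lebesgue density one at $t$. Measurable functions are approximately continuous almost everywhere, so almost every $t$ with $N(t)<\infty$ is good.

### 2.4. Marginal Sensitivity

Put $H_\varepsilon=(F-F_\varepsilon)/\varepsilon$, and let $H=\lim_{\varepsilon\downarrow0}H_\varepsilon$ wherever the limit exists.

**Proposition 2 (Exceedance Probabilities).** Under an $\omega$-regular stress, $\sup_\varepsilon|H_\varepsilon|$ is bounded by a constant multiple of $N$. Whenever $N(t)<\infty$, the limit $H(t)$ exists and
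$$H(t)=\lim_{h\downarrow0}\frac1h\int\psi\,\Delta_hu_t .\tag{5}$$
If $\psi\in\mathrm{Lip}$, this equals $-\int u_t\psi'$.

The limit in (5) is a forward integral in the manner of Russo and Vallois (1993). The last expression is the likelihood ratio formula.

**Theorem 1 (Marginal Sensitivity VaR).**

(i) Under an $\omega$-regular stress, if $\alpha$ is regular and $q_\alpha$ is good, then
$$\mathcal S[\mathrm{VaR}_\alpha]=\frac{H(q_\alpha)}{f(q_\alpha)}.\tag{6}$$
In particular, (6) holds for almost every regular $\alpha$ with $N(q_\alpha)<\infty$.

(ii) Under an $\omega$-regular stress, $\mathcal S[\mathrm{VaR}_\alpha]=0$ whenever $F(q_\alpha-)<\alpha<F(q_\alpha)$. If $N$ is locally integrable, then $\mathcal S[\mathrm{VaR}_\alpha]=0$ for almost every irregular $\alpha$.

(iii) If $\mu$ has no singular continuous part, the following are equivalent.

- (a) $N<\infty$ holds $\mu^{\rm ac}$-almost everywhere.
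- (b) For every $\omega$-regular stress, $\mathcal S[\mathrm{VaR}_\alpha]$ exists for almost every $\alpha$.
- (c) For the additive stress of every density in $\mathcal C^\omega$, $\mathcal S[\mathrm{VaR}_\alpha]$ exists for almost every $\alpha$.

The implication (c)$\Rightarrow$(a) needs no assumption on $\mu$.

Exceptional levels cannot be excluded. Take $G=\mathbf 1_{\{x>0\}}$ with $X$ standard normal. Under the additive stress, $\mathrm{VaR}_{1/2}$ jumps from $0$ to $1$.

**Theorem 2 (Marginal Sensitivity ES).** Let $\|G\|_w<\infty$ and fix $\alpha\in(0,1)$. The following are equivalent.

- (a) $\int_{t_0}^\infty N(t)\,dt<\infty$ for every $t_0$ with $\mu((-\infty,t_0])>0$.
- (b) $\mathcal S[\mathrm{ES}_\alpha]$ exists for every $\omega$-regular stress.
- (c) $\mathcal S[\mathrm{ES}_\alpha]$ exists for the additive stress of every density in $\mathcal C^\omega$.

In that case, every $\omega$-regular stress satisfies
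$$\mathcal S[\mathrm{ES}_\alpha]=\frac1{1-\alpha}\left(\int_{q_\alpha^+}^\infty H(t)\,dt+\int_{q_\alpha}^{q_\alpha^+}\min\{H(t),0\}\,dt\right).\tag{7}$$

Condition (a) does not involve $\alpha$. Hence existence for all densities at one level implies existence at all levels. In both theorems, if (a) fails, the proof produces a density whose difference quotients have upper limit $+\infty$. For VaR this happens on a set of levels of positive measure.

**Corollary 1 (Mean and Distortion Risk Measures).** Let $\|G\|_w<\infty$. If $[G]_\omega<\infty$, then for every distortion and every $\omega$-regular stress,
$$\mathcal S[\rho_\varphi]=\int_{\mathbb R}\dot\varphi\big(1-F(t);H(t)\big)\,dt.\tag{8}$$
If $[G]_\omega=\infty$, the sensitivity of the mean fails to exist for the additive stress of some density in $\mathcal C^\omega$.

## 3. Cascading Effects

A cascade sensitivity lets the stress on $X$ propagate to the factors that depend on it (Pesenti et al. 2021). An inverse Rosenblatt transform writes these factors as functions of $X$ and an independent vector $V$. The loss then has the form $G(X,V)$.

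In this section $G$ is fixed and $\nu$ is the law of $V$. The envelope and all densities depend on $x$ only. Put
$$\pi_t(x)=\mathbb P(G(x,V)>t),\qquad N^{\rm c}(t)=[\pi_t]_\omega\le N(t).$$

**Corollary 2 (Cascade Sensitivity).** In this setting, the existence statements and formulas of Theorems 1 and 2 and Corollary 1 hold with $N^{\rm c}$ in place of $N$, and with $\int N^{\rm c}dt$ in place of $[G]_\omega$.

Suppose also that the laws of $G(x,V)$, $x\in\mathbb R$, are pairwise comparable in the usual stochastic order. Then the necessity statements of Theorem 1(iii) and Corollary 1 hold with the same replacements.

The Rosenblatt transform need only be measurable here. PMT assume that it is differentiable and locally monotone.

## 4. Sensitivity in Models of Bounded Variation

Let $\mathcal C^0$ be the union of all the spaces $\mathcal C^\omega$. It consists of the measurable $\psi$ for which $\psi/w$ is bounded and is continuous in $x$, uniformly in $(x,y)$. Let $D$ denote the distributional derivative in $x$, and put
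$$N_0(t)=\iint w(x,y)\,|Du_t|(dx,y)\,\nu(dy).$$
The inner integral is taken to be infinite if $Du_t(\cdot,y)$ is not locally a finite measure. Thus $N_0(t)$ is a weighted mean number of crossings of $t$.

**Corollary 3 (Continuous Densities).** Each of the conditions in Theorem 1(iii)(a), Theorem 2(a) and Corollary 1 holds for every modulus if and only if it holds with $N_0$ in place of $N$. If $N_0$ is bounded near $t$ and $\mu(\{t\})=0$, then $t$ is good for every modulus.

By the coarea formula, $\int N_0\,dt=\iint w\,|DG|\,d\nu$ when $\|G\|_w<\infty$. Weighted bounded variation is therefore exactly what is needed for all distortion sensitivities to exist throughout $\mathcal C^0$.

For such models $H$ can be computed explicitly. The next result needs neither an envelope nor a continuous density.

**Assumption 1.** Each $G(\cdot,y)$ is locally of bounded variation. For the measure $\mathsf V(dx,dy)=|DG|(dx,y)\,\nu(dy)$, there are $\bar\psi\in L^1(\mathsf V)$ and a $\mathsf V$-null set outside which $|\psi_\varepsilon|\le\bar\psi$ for all $\varepsilon$ and $\psi_\varepsilon\to\psi$.

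Suppose that $\kappa_\varepsilon^{-1}(x)=x-\varepsilon\mathfrak K(x)+o(\varepsilon)$ and that $p(\cdot,y)$ has finite one-sided limits. Then (2) gives $\psi=\mathfrak K(x)p(x-,y)$ if $\mathfrak K(x)\ge0$, and $\psi=\mathfrak K(x)p(x+,y)$ otherwise. This includes discrete factors written, as in PMT, as step functions of a uniform variable.

Below, $G'$ is the density of the absolutely continuous part of $DG$, and $D^cG$ is its singular continuous part. We write $G^\pm(x,y)=G(x\pm,y)$, and sums run over the jumps of $G(\cdot,y)$.

**Theorem 3 (Explicit Sensitivities).** Under Assumption 1, $H$ exists almost everywhere and is integrable. For every bounded Borel function $\gamma$ with primitive $\Gamma$,
$$\int_{\mathbb R}\gamma H\,dt=\int\gamma(G)\,\psi\,G'+\iint\gamma(G)\,\psi\,D^cG(dx,y)\,\nu(dy)+\int\sum_x\psi\,\big(\Gamma(G^+)-\Gamma(G^-)\big)\,\nu(dy).\tag{9}$$
Formula (6) holds at almost every regular level, and $\mathcal S[\mathrm{VaR}_\alpha]=0$ at almost every irregular level. If $L$ is integrable, then (7) holds at every level and (8) holds for every distortion.

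For instance, if $D^cG=0$ and $\psi=\mathfrak Kp$, then at almost every regular level
$$\mathcal S[\mathrm{VaR}_\alpha]=\mathbb E\big[\mathfrak K(X)G'(X,Y)\mid L=q_\alpha\big]+\frac1{f(q_\alpha)}\int\sum_x\mathfrak Kp\,\big(\mathbf 1_{\{G^+>q_\alpha\}}-\mathbf 1_{\{G^->q_\alpha\}}\big)\,\nu(dy).$$
The two terms are the two types of marginal sensitivity in PMT's Theorem 1. Taking $\Gamma(t)=(t-q_\alpha)_+$ in (9) gives the counterpart for ES when $q_\alpha^+=q_\alpha$.

**Example 1 (One Threshold).** Stressing $X_i$ in (1) gives $G(x,y)=g_0(y)+g(y)\mathbf 1_{\{x\le d\}}$. Let $\kappa_\varepsilon^{-1}(d)=d-\varepsilon\mathfrak K(d)+o(\varepsilon)$. Suppose that $p(\cdot,y)$ is continuous at $d$ and bounded by $\bar p(y)$ on a fixed neighbourhood of $d$, where $\int(1+|g|)\bar p\,d\nu<\infty$. Then Assumption 1 holds, and for every $t$
$$H_\varepsilon(t)=\int\psi_\varepsilon(d,y)\big(\mathbf 1_{\{g_0>t\}}-\mathbf 1_{\{g_0+g>t\}}\big)\,\nu(dy).$$
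This converges uniformly in $t$ to the same expression with $\mathfrak K(d)p(d,y)$ in place of $\psi_\varepsilon(d,y)$.

A jump of $H$ at $t$ requires $g_0=t$ or $g_0+g=t$ on a set of positive measure where $p(d,\cdot)>0$. This forces an atom of $L$ at $t$. Hence Lemma 2(a) in the Appendix gives (6) at *every* regular level, with no assumption on $F_\varepsilon$ or $q_\alpha(\varepsilon)$.

**Remark 1.** PMT's formulas for $Z_i$ are stated for almost everywhere differentiable $g_j$, but that condition alone is not enough. Let $L=Z+c(Z)$, where $Z$ has the standard normal density $\phi$ and $c$ is the Cantor distribution function. For $\alpha<1/2$ and the additive stress, their two assumptions hold and the pathwise formula gives $1$. By (7) and (9), the ES sensitivity is $1+(1-\alpha)^{-1}\int\phi\,dc$.

## 5. Applications to Credit Risk Modelling

In both examples $\nu$ is a probability measure, $w=e^{-|x|}/2$, and densities may depend on both $x$ and $y$.

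**Example 2 (Infinitely Many Exposure Windows).** Let $X$ be a default time. An amount $z(Y)>0$ is lost if default occurs in one of countably many windows:
$$G(x,y)=z(y)\sum_j\mathbf 1_{[x_j,\,x_j+\ell_j)}(x).$$
Here $x_j$ and $\ell_j$ are measurable in $y$, and the intervals $[x_j,x_j+2\ell_j)$ are disjoint subsets of $[0,1]$. Put $\Sigma=\sum_j\omega(\ell_j)$. Then $N(t)=0$ for $t<0$, and for $t\ge0$
$$C^{-1}\,\mathbb E_\nu[\Sigma\,\mathbf 1_{\{z>t\}}]\le N(t)\le\mathbb E_\nu[\Sigma\,\mathbf 1_{\{z>t\}}].$$

For the upper bound, window $j$ contributes at most $\min\{s,\ell_j\}$ to $\int|\Delta_su_t|\,w\,dx$. Now apply (3).

For the lower bound, place a symmetric tent of height $\omega(\ell_j)$ on each $[x_j,x_j+2\ell_j]$ with $\ell_j\ge\delta$. The maximum of these tents lies in $\mathrm{Lip}$, and by concavity of $\omega$ its $\mathcal C^\omega$ norm is bounded independently of $\delta$. Apply Lemma 1(a) and let $\delta\downarrow0$.

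If $z$ is integrable, the ES criterion is therefore $\mathbb E_\nu[z\Sigma]<\infty$. If $z$ has a positive density on $(0,\infty)$, the VaR criterion is $\mathbb E_\nu[\Sigma\mathbf 1_{\{z>t\}}]<\infty$ for all $t>0$. For deterministic lengths proportional to $j^{-\beta}$, $\beta>1$, and $\gamma$-Hölder densities, both criteria reduce to $\beta\gamma>1$.

**Example 3 (Brownian Exposure at Default).** Let $\nu$ be Wiener measure and $G(x,y)=y(x)_+\mathbf 1_{[0,1]}(x)$. The loss is the positive value of a position at the default time, and dependence between $X$ and $Y$ represents wrong-way risk.

We have $\|\Delta_sG\|_w\le C\sqrt s$. Conversely, for $t\ge0$, $x\in[1/4,1/2]$ and $s\le1/2$,
$$\nu\big(y(x)\le t<y(x+s)\big)\ge\nu\big(t-\sqrt s<y(x)\le t\big)\;\nu\big(y(x+s)-y(x)>\sqrt s\big)\ge c_t\sqrt s,$$
with $c_t>0$. So $N$ is integrable if $\int\sqrt h\,m(dh)<\infty$, and otherwise $N=\infty$ on $[0,\infty)$. By (3), $4\int\sqrt h\,m(dh)=\int_0^\infty\omega(s)s^{-3/2}ds$.

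The law $\mu$ consists of an atom at zero and a density on $(0,\infty)$. The criteria for VaR and ES are thus both equivalent to
$$\int_0^1\frac{\omega(s)}{s^{3/2}}\,ds<\infty .$$
Every Hölder exponent above $1/2$ suffices, and the exponent $1/2$ does not.

## 6. Conclusion

Smoothness of the input density can compensate for roughness of the model, and the profile $N$ says exactly how much is needed. ES depends on the integrability of $N$, while VaR depends on its finiteness. Likelihood ratio formulas and threshold formulas arise at the two ends of this scale.

For VaR with a singular continuous loss law, we have a sufficient condition and a necessary condition, but no exact criterion. We have also not studied how to estimate the sensitivities.

## Appendix. Proofs

Unless stated otherwise, $C$ depends only on $\Lambda$ and $\omega$. Put $A_hu(x,y)=h^{-1}\int_0^hu(x+s,y)\,ds$, so that $(A_hu)'=\Delta_hu/h$.

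A measurable $\psi$ lies in $\mathrm{Lip}$ exactly when it is locally absolutely continuous in $x$ and $|\psi|$, $|\psi'|$ are bounded by a multiple of $w$. In that case $\int\psi'=0$. For any stress,
$$H_\varepsilon(t)=-\int u_t\,\psi_\varepsilon'.\tag{10}$$

### A.1. Proofs of Propositions 1 and 2

**Lemma 1 (Pairing).** Let $u$ be bounded and measurable, with $[u]_\omega<\infty$.

(a) For $\psi\in\mathrm{Lip}$, we have $|\int u\psi'|\le C[u]_\omega\|\psi\|_\omega$.

(b) If $\psi_n\in\mathrm{Lip}$, $\sup_n\|\psi_n\|_\omega<\infty$ and $\psi_n\to0$ pointwise, then $\int u\psi_n'\to0$.

*Proof.* Write $\theta(s)=\|\Delta_su\|_w$ and $\Omega=\Omega_u$. By continuity of translations, $\Omega(h)\to0$ as $h\to0$.

*Step 1: comparing scales.* Since $\Delta_{s+v}u(x)=\Delta_su(x)+\Delta_vu(x+s)$, we have $|\theta(s+v)-\theta(s)|\le e^{\Lambda s}\theta(v)$. Let $h,\tilde h\in(0,1]$. Averaging over $v\in(0,h/2)$ gives $\theta(s)\le2(1+e^\Lambda)\Omega(h)$ for $s\le h/2$. For $s\le\tilde h$ and $n=\lceil2\tilde h/h\rceil$, we also have $\theta(s)\le ne^\Lambda\theta(s/n)$. Hence
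$$\min\{1,h/\tilde h\}\,\sup_{s\le\tilde h}\theta(s)\le C\,\Omega(h).\tag{11}$$

*Step 2: one scale.* For $d\in\mathrm{Lip}$ and $h\le1$, integration by parts gives
$$\int ud'=\int(u-A_hu)\,d'-\frac1h\int d\,\Delta_hu.\tag{12}$$
Since $\|u-A_hu\|_w\le\Omega(h)$, it follows from (11) that
$$|d|\le bhw\ \text{ and }\ |d'|\le bw\quad\Longrightarrow\quad\Big|\int ud'\Big|\le Cb\,\Omega(h).\tag{13}$$

If $d_n$ is bounded in $\mathrm{Lip}$ and tends to zero pointwise, then $\int ud_n'\to0$. To see this, let $n\to\infty$ and then $h\to0$ in (12).

Suppose that $\omega(h)/h$ is bounded. Then $\mathcal C^\omega=\mathrm{Lip}$ with equivalent norms. By (3) and (11), $\Omega(1)\le C[u]_\omega$. So the lemma follows in this case, using (13) with $h=1$. From now on, assume $\omega(h)/h\to\infty$ as $h\to0$.

*Step 3: choosing scales.* Put $h_{-1}=h_0=1$ and $b_k=\omega(h_k)/h_k$. For $k\ge0$, let $h_{k+1}$ be the largest $h\in(0,h_k)$ with
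$$\omega(h)\le\omega(h_k)/4\qquad\text{and}\qquad\omega(h)/h\ge4b_k .$$
By continuity, at least one of these is an equality at $h_{k+1}$. Also $h_k\to0$.

Consider $\omega(h_k)=\int\min\{h,h_k\}\,m(dh)$. The range $h\le h_{k+1}$ contributes at most $\omega(h_{k+1})\le\omega(h_k)/4$. The range $h>h_{k-1}$ contributes nothing if $k=0$, and at most $h_kb_{k-1}\le\omega(h_k)/4$ otherwise. With $J_k=(h_{k+1},h_{k-1}]$, we get
$$b_k\le2\int_{J_k}\min\{1,h/h_k\}\,m(dh).$$
Multiply by $\Omega(h_k)$ and use (11). Each $h$ lies in at most two of the $J_k$, so
$$\sum_{k\ge0}b_k\,\Omega(h_k)\le C[u]_\omega.\tag{14}$$

*Step 4: summing.* Let $\psi\in\mathrm{Lip}$ with $\|\psi\|_\omega\le1$. Then $|A_h\psi-\psi|\le\omega(h)w$ and $|(A_h\psi)'|\le\omega(h)w/h$. Set $d_{-1}=A_1\psi$ and $d_k=A_{h_{k+1}}\psi-A_{h_k}\psi$. For $k\ge0$,
$$|d_k|\le2\omega(h_k)w,\qquad|d_k'|\le2b_{k+1}w .$$

If $\omega(h_k)=4\omega(h_{k+1})$, then (13) applies with $(b,h)=(8b_{k+1},h_{k+1})$. Otherwise $b_{k+1}=4b_k$, and it applies with $(8b_k,h_k)$. For $d_{-1}$ it applies with $(2,1)$.

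Since $\psi\in\mathrm{Lip}$, dominated convergence gives $\int u\psi'=\sum_{k\ge-1}\int ud_k'$. By (14), the terms are bounded by a sequence that does not depend on $\psi$ and has sum at most $C[u]_\omega$. This proves (a).

For (b), each term of the series for $\psi_n$ tends to zero by Step 2. Dominated convergence for series finishes the proof. ∎

*Proof of Proposition 1.* Put $\chi=1$ in case (a) and $\chi(x)=1+|x|$ in case (b). Let $\xi_s(x)=x-s\varepsilon k_\varepsilon(x)$ for $0\le s\le1$. With composition acting on $x$,
$$p_\varepsilon=(1-\varepsilon k_\varepsilon')\,p\circ\xi_1,\qquad\psi_\varepsilon=\int_0^1\frac{k_\varepsilon}{\chi\circ\xi_s}\,(\chi p)\circ\xi_s\,ds .$$

For small $\varepsilon$, the map $\xi_s$ is increasing and $2$-Lipschitz, and $|\xi_s(x)-x|\le\chi(x)/2$. Hence $\chi\circ\xi_s\ge\chi/2$ and $w\circ\xi_s\le e^\Lambda w$. The functions $k_\varepsilon/\chi\circ\xi_s$ are uniformly bounded and uniformly Lipschitz.

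Composition with $\xi_s$ and multiplication by these functions are therefore uniformly bounded on $\mathcal C^\omega$. This gives conditions 1 and 2 of Definition 2. Condition 3 follows from continuity of $p$ in $x$. ∎

*Proof of Proposition 2.* Each $\psi_\varepsilon$ lies in $\mathrm{Lip}$, so the bound follows from (10) and Lemma 1(a).

Let $N(t)<\infty$. For any sequences $\varepsilon_n,\tilde\varepsilon_n\to0$, Lemma 1(b) applies to $\psi_{\varepsilon_n}-\psi_{\tilde\varepsilon_n}$. Hence $H_\varepsilon(t)$ is Cauchy as $\varepsilon\downarrow0$.

The pointwise limit $\psi$ belongs to $\mathcal C^\omega$. The functions $\tilde\psi_h(x,y)=A_h\psi(x-h,y)$ lie in $\mathrm{Lip}$, are bounded in $\mathcal C^\omega$, and tend to $\psi$ pointwise. They satisfy $-\int u_t\tilde\psi_h'=h^{-1}\int\psi\Delta_hu_t$. Lemma 1(b), applied to $\tilde\psi_h-\psi_h$, gives (5). If $\psi\in\mathrm{Lip}$, apply it to $\psi-\psi_\varepsilon$. ∎

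We record one more consequence. The family $\varepsilon\psi_\varepsilon$ is bounded in $\mathrm{Lip}$ and tends to zero pointwise. Lemma 1(b) for the Lipschitz modulus shows that every $\omega$-regular stress satisfies
$$\mu_{p_\varepsilon}(B)\to\mu_p(B)\quad\text{for every Borel set }B.\tag{15}$$

### A.2. Proofs of Sufficiency: Theorems 1 and 2 and Corollary 1

The law of $L$ is the image of Lebesgue measure under $\alpha\mapsto q_\alpha$. By the differentiation theorem for measures, its restriction to $\{0<F'<\infty\}$ is its absolutely continuous part, and the remainder is singular. This gives two facts.

- **(F1)** For each Lebesgue null set $Z$, almost every regular $\alpha$ has $q_\alpha\notin Z$.
- **(F2)** Some Lebesgue null set contains $q_\alpha$ for almost every irregular $\alpha$.

We also use Theorem 1 of Serrin and Varberg (1969): if a function is differentiable on a set $E$ and maps $E$ onto a null set, then its derivative vanishes almost everywhere on $E$. Parts (a) and (b) of the next lemma use a density-point argument familiar from Stepanov's differentiability theorem.

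**Lemma 2 (Inversion).** Let $F$ and $F_\varepsilon$ be arbitrary distribution functions.

(a) Let $\alpha$ be regular, put $q=q_\alpha$, and let $H(q)$ exist and be finite. Suppose that for each $\eta>0$ there are $\varepsilon_\eta>0$ and a set $E_\eta$ of density one at $q$ such that
$$|H_\varepsilon(t)-H(q)|\le\eta\qquad(t\in E_\eta,\ \varepsilon<\varepsilon_\eta).$$
Then (6) holds.

(b) If $H_\varepsilon$ has a finite limit almost everywhere, then (6) holds at almost every regular level.

(c) If $\sup_\varepsilon|H_\varepsilon|\le B$ almost everywhere, with $B$ locally integrable, then $\mathcal S[\mathrm{VaR}_\alpha]=0$ at almost every irregular level.

*Proof.* (a) Since $F$ is continuous at $q$, we have $F(q)=\alpha$. For $s\in\mathbb R$, density one lets us choose $t_\varepsilon\in E_\eta$ with $(t_\varepsilon-q)/\varepsilon\to s$. Then
$$F_\varepsilon(t_\varepsilon)=\alpha+\varepsilon\big(sf(q)-H_\varepsilon(t_\varepsilon)+o(1)\big).$$
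If $sf(q)>H(q)+\eta$, this gives $q_\alpha(\varepsilon)\le t_\varepsilon$ for small $\varepsilon$. If $sf(q)<H(q)-\eta$, it gives $q_\alpha(\varepsilon)>t_\varepsilon$. So every limit point of the difference quotient is within $\eta/f(q)$ of $H(q)/f(q)$. Let $\eta\downarrow0$.

(b) Put $\overline H_n=\sup_{\varepsilon<1/n}H_\varepsilon$ and $\underline H_n=\inf_{\varepsilon<1/n}H_\varepsilon$. Each $H_\varepsilon$ is right-continuous, so $\{\overline H_n>c\}$ contains a right neighbourhood of each of its points. Such a set is the union of an open set and a countable set. Thus $\overline H_n$ is Borel, and likewise $\underline H_n$.

At almost every $q$, all these extended-real functions are approximately continuous, and both sequences converge to $H(q)$. The hypothesis of (a) on $H_\varepsilon$ holds at each such $q$. Now apply (F1).

(c) The argument is local near $q_\alpha$. By treating the levels with $|q_\alpha|<k$ for each integer $k$, and setting $B=0$ outside $[-k,k]$, we may take $B$ integrable. Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator. It is bounded on $L^2$, so
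$$\Phi(t)=\int_{-\infty}^t\big(\mathcal M\sqrt B\big)^2(v)\,dv$$
is finite and absolutely continuous.

Put $W(\alpha)=\Phi(q_\alpha)$, and let $Z$ be the null set from (F2). The monotone function $W$ maps $\{\alpha:q_\alpha\in Z\}$ into the null set $\Phi(Z)$. Hence $W'(\alpha)=0$ at almost every irregular level. Fix such a level at which the quantile function is continuous. Write $q=q_\alpha$, fix $\eta>0$, and put $r=\eta\varepsilon$.

Suppose that $q_\alpha(\varepsilon)>q+2r$ along a sequence $\varepsilon\to0$. Put $\beta=F(q+r)$. Continuity of the quantile function at $\alpha$ gives $\beta>\alpha$. On $[q+r,q+2r]$ we have $F_\varepsilon<\alpha$ and $F\ge\beta$, so $B\ge(\beta-\alpha)/\varepsilon$ almost everywhere there.

Averaging $\sqrt B$ over $[q,q+2r]$ shows that $(\mathcal M\sqrt B)^2\ge(\beta-\alpha)/(4\varepsilon)$ on $(q,q+r)$. Therefore
$$\Phi(q+r)-\Phi(q)\ge\eta(\beta-\alpha)/4 .$$
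In particular $\beta\to\alpha$. For $\tilde\beta=\alpha+2(\beta-\alpha)$ we have $q_{\tilde\beta}\ge q+r$. Thus $W(\tilde\beta)-W(\alpha)\ge\eta(\tilde\beta-\alpha)/8$, contradicting $W'(\alpha)=0$.

Suppose instead that $q_\alpha(\varepsilon)<q-2r$ along a sequence. Put $\beta=F(q-r)<\alpha$. Now $B\ge(\alpha-\beta)/\varepsilon$ almost everywhere on $[q-2r,q-r]$, so $\Phi(q)-\Phi(q-r)\ge\eta(\alpha-\beta)/4$. Again $\beta\to\alpha$. Since $q_\beta\le q-r$, we get $W(\alpha)-W(\beta)\ge\eta(\alpha-\beta)/4$, another contradiction.

As $\eta$ is arbitrary, $q_\alpha(\varepsilon)-q=o(\varepsilon)$. ∎

*Proof of Theorem 1(i) and (ii).* Let $q=q_\alpha$ be good. The seminorm $[u]_\omega$ is the $L^1$ norm of $(x,y,s)\mapsto\Delta_su(x,y)$ for the measure
$$w(x,y)\Big(\int_{[s,1]}h^{-1}m(dh)\Big)\,d\lambda\,ds,\qquad 0<s\le 1 .$$
Since $\mu(\{q\})=0$, we have $\Delta_su_t\to\Delta_su_q$ almost everywhere as $t\to q$. Along a set $E$ of density one at $q$, we also have $N(t)\to N(q)<\infty$.

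Almost everywhere convergence and convergence of the norms imply convergence in $L^1$, by the Riesz–Scheffé lemma. So $[u_t-u_q]_\omega\to0$ along $E$. By (10) and Lemma 1(a),
$$\sup_\varepsilon|H_\varepsilon(t)-H_\varepsilon(q)|\to0\qquad(t\to q,\ t\in E).$$
Proposition 2 and Lemma 2(a) now give (6). The almost everywhere statement follows from (F1).

If $F(q_\alpha-)<\alpha<F(q_\alpha)$, then (15) gives the same inequalities for $F_\varepsilon$ when $\varepsilon$ is small. Hence $q_\alpha(\varepsilon)=q_\alpha$. The rest of (ii) follows from Proposition 2 and Lemma 2(c). ∎

*Proof of Theorem 1(iii), (a)$\Rightarrow$(b)$\Rightarrow$(c).* Since $\mu_p\le K\mu$, the law $\mu_p$ has no singular continuous part, and $\mu_p^{\rm ac}\le K\mu^{\rm ac}$. So almost every regular level has $N(q_\alpha)<\infty$. Almost every irregular level satisfies $F(q_\alpha-)<\alpha<F(q_\alpha)$. Parts (i) and (ii) give (b), and Proposition 1 gives (b)$\Rightarrow$(c). ∎

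*Proof of (8) and of Theorem 2, (a)$\Rightarrow$(b)$\Rightarrow$(c).* For any distortion,
$$\frac{\rho_\varphi(L_\varepsilon)-\rho_\varphi(L)}\varepsilon=\int_{\mathbb R}\frac{\varphi(1-F+\varepsilon H_\varepsilon)-\varphi(1-F)}\varepsilon\,dt.\tag{16}$$
Since $\varphi$ is Lipschitz, the integrand is bounded by a multiple of $N$. It converges to $\dot\varphi(1-F;H)$ wherever $N<\infty$. If $N$ is integrable, dominated convergence gives (8).

For ES, we find $t_0\le q_\alpha$ with $\mu((-\infty,t_0])>0$ such that the integrand vanishes on $(-\infty,t_0)$ for small $\varepsilon$.

- If $\mu((-\infty,q_\alpha))=0$, take $t_0=q_\alpha$. Then $F=F_\varepsilon=0$ below $t_0$.
- Otherwise, take any $t_0<q_\alpha$ with $\mu((-\infty,t_0])>0$. Then $F(t_0)<\alpha$, and (15) gives $F_\varepsilon(t_0)<\alpha$ for small $\varepsilon$.

By (a), dominated convergence applies on $[t_0,\infty)$. Multiplied by $1-\alpha$, the limiting integrand is $0$ where $F<\alpha$, is $\min\{H,0\}$ where $F=\alpha$, and is $H$ where $F>\alpha$. This proves (b) and (7). Proposition 1 gives (b)$\Rightarrow$(c). ∎

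### A.3. Proofs of Necessity: Theorems 1 and 2 and Corollary 1

For $0<\delta<1$ put
$$N^\delta(t)=\int_{(\delta,1]}\Omega_{u_t}(h)\,m(dh),\qquad\tau(t)=\min\{\mu((-\infty,t]),\,\mu((t,\infty))\}.$$
Then $N^\delta\uparrow N$ as $\delta\downarrow0$. Also $\tau\le1$ and $\int\tau\,dt\le\|G\|_w$. If $\psi\in\mathrm{Lip}$ and $|\psi'|\le Kw$, then $\int\psi'=0$ implies
$$\Big|\int u_t\psi'\Big|\le K\tau(t).\tag{17}$$

**Lemma 3 (Simultaneously Extremal Densities).** There are $c_0>0$ and densities $r_\delta\in\mathrm{Lip}$, with $\sup_\delta\|r_\delta\|_\omega<\infty$, such that
$$-\int u_t\,r_\delta'\ge c_0N^\delta(t)-2\Lambda\tau(t)\qquad\text{for all }t\text{ and }\delta .$$

*Proof.* For $0<s\le1$ put
$$\sigma_s=w\,\operatorname{sign}(\Delta_sG),\qquad\zeta_s(x,y)=\int_{x-s}^x\sigma_s(v,y)\,dv .$$
Wherever $\Delta_su_t\neq0$, it has the sign of $\Delta_sG$, whatever the value of $t$. Hence, for every $t$,
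$$-\int u_t\,\zeta_s'=\int\sigma_s\,\Delta_su_t=\|\Delta_su_t\|_w .\tag{18}$$

We have $|\zeta_s|\le Csw$ and $|\zeta_s'|\le Cw$. So $|\Delta_v\zeta_s|\le C\min\{v,s\}\,w$ for $0<v\le1$. Define
$$R_\delta=\int_{(\delta,1]}\frac1h\int_0^h\zeta_s\,ds\;m(dh).$$
By (3), $\|R_\delta\|_\omega\le C_0$ for some $C_0>0$ independent of $\delta$. Since $m((\delta,1])<\infty$, we have $R_\delta\in\mathrm{Lip}$. Fubini's theorem and (18) give $-\int u_tR_\delta'=N^\delta(t)$.

The function $R_\delta+2C_0w$ lies between $C_0w$ and $3C_0w$. Let $r_\delta$ be its normalisation. Applying (17) to $w$ proves the claim with $c_0=1/(3C_0)$. ∎

Let $\mathcal P$ be the closure in $\mathcal C^\omega$ of the densities in $\mathrm{Lip}$. It is a complete metric space of densities. All stresses in the rest of this subsection are additive.

For a density $p\in\mathrm{Lip}$ and $a\in(0,1)$, put
$$p^{a,\delta}=(1-a)p+ar_\delta\in\mathrm{Lip}.$$
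As $a\to0$, this converges to $p$ in $\mathcal C^\omega$, uniformly in $\delta$. By (4), the sufficiency results for the Lipschitz modulus apply to $p^{a,\delta}$. Proposition 2, Lemma 3 and (17) give a constant $K_p$, independent of $a$ and $\delta$, with
$$p^{a,\delta}\le K_pw,\qquad H^{a,\delta}(t)\ge ac_0N^\delta(t)-K_p\tau(t).\tag{19}$$
Here $H^{a,\delta}$ is the function $H$ for the density $p^{a,\delta}$.

*Proof of Theorem 2, (c)$\Rightarrow$(a).* Suppose that $\mu((-\infty,t_0])>0$ and $\int_{t_0}^\infty N\,dt=\infty$. The set
$$\mathcal U=\{p\in\mathcal P:\mu_p((-\infty,t_0])>\alpha\}$$
is open. It is also nonempty. Indeed, let $\tilde p$ be the density proportional to $w\mathbf 1_{\{G\le t_0\}}$. Then $A_h\tilde p$ is a density in $\mathrm{Lip}$, and it converges to $\tilde p$ in $L^1(\lambda)$.

Let $O_n$ be the set of $p\in\mathcal U$ such that
$$\mathrm{ES}_\alpha(L_\varepsilon)-\mathrm{ES}_\alpha(L)>n\varepsilon\quad\text{for some }\varepsilon\in(0,1/n).$$
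For $0\le\varepsilon\le1$, replacing $p$ by $\hat p$ changes $\mathrm{ES}_\alpha(L_\varepsilon)$ by at most $e^\Lambda\|G\|_w\|p-\hat p\|_\omega/(1-\alpha)$. So $O_n$ is open.

To see that $O_n$ is dense in $\mathcal U$, take $p\in\mathcal U\cap\mathrm{Lip}$. For all small $a$ and all $\delta$, we have $p^{a,\delta}\in\mathcal U$, so its upper quantile satisfies $q_\alpha^+\le t_0$. By (7) and (19), its sensitivity satisfies
$$(1-\alpha)\,\mathcal S[\mathrm{ES}_\alpha]\ge ac_0\int_{t_0}^\infty N^\delta(t)\,dt-K_p\|G\|_w .$$
The right side tends to infinity as $\delta\downarrow0$. Hence $p^{a,\delta}\in O_n$ for small $\delta$.

By Baire's theorem, some density lies in every $O_n$. Its difference quotients have upper limit $+\infty$. ∎

The necessity statement in Corollary 1 follows by the same argument. Take $\mathcal U=\mathcal P$, and use (8) for the mean in place of (7).

*Proof of Theorem 1(iii), (c)$\Rightarrow$(a).* Suppose that $\mu^{\rm ac}(\{N=\infty\})>0$. Choose a Borel set $T\subset\{N=\infty\}$ with $\mu(T)>0$ on which $\mu$ is absolutely continuous, with density at most some $M$. Put
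$$c=\mu(T)/2,\qquad\mathcal U=\{p\in\mathcal P:\mu_p(T)>c\}.$$
This set is open and contains $w$.

Let $O_n$ be the set of $p\in\mathcal U$ such that, for some $\varepsilon\in(0,1/n)$,
$$\mathrm{Leb}\{\alpha:q_\alpha(\varepsilon)-q_\alpha>n\varepsilon\}>c.\tag{20}$$
Convergence of densities in $\mathcal C^\omega$ implies weak convergence of the laws of $L$ and $L_\varepsilon$. Their quantiles then converge at almost every level. By Fatou's lemma, $O_n$ is open.

To prove density, take $p\in\mathcal U\cap\mathrm{Lip}$, and any $a$ so small that $(1-a)\mu_p(T)>c$. The sets
$$T_\delta=\{t\in T:ac_0N^\delta(t)-K_p>nK_pM\}$$
increase to $T$ as $\delta\downarrow0$. Fix $\delta$ with $(1-a)\mu_p(T_\delta)>c$.

Under $p^{a,\delta}$, the levels with $q_\alpha\in T_\delta$ have measure greater than $c$. On $T$, the loss law is absolutely continuous with density at most $K_pM$. So almost all of these levels are regular, with $f(q_\alpha)\le K_pM$.

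By Theorem 1(i) for the Lipschitz modulus, together with (19), we have $\mathcal S[\mathrm{VaR}_\alpha]>n$ at almost all of them. Fatou's lemma then gives (20) for small $\varepsilon$. Thus $p^{a,\delta}\in O_n$, and $O_n$ is dense in $\mathcal U$.

By Baire's theorem, some $p$ lies in every $O_n$. Let $E_n$ be a corresponding set of levels from (20). Then $\limsup_nE_n$ has measure at least $c$. At each of its levels, the difference quotients have upper limit $+\infty$. ∎

### A.4. Proof of Cascade Sensitivity: Corollary 2

For $v\in(0,1)$ put $\tilde G(x,v)=\inf\{t:1-\pi_t(x)\ge v\}$, and give $v$ the uniform law. Under every density that depends only on $x$, the models $G$ and $\tilde G$ have the same law.

We have $\tilde G(x,v)>t$ exactly when $v>1-\pi_t(x)$. Hence
$$\int_0^1\big|\Delta_s\mathbf 1_{\{\tilde G>t\}}(x,v)\big|\,dv=|\Delta_s\pi_t(x)|.$$
So the profile of $\tilde G$ is $N^{\rm c}$, which proves the first assertion.

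Under the ordering assumption, put $\sigma_s(x)=w(x)$ if $\Delta_s\pi_t(x)\ge0$ for all $t$, and $\sigma_s(x)=-w(x)$ otherwise. By right-continuity it suffices to test rational $t$, so this is measurable in $(s,x)$. Identity (18) holds for $\tilde G$ with this choice. The densities $r_\delta$ then depend only on $x$.

The arguments of Section A.3 for VaR and the mean now apply, with $\mathcal P$ the closure of the densities in $\mathrm{Lip}$ that depend only on $x$. ∎

### A.5. Proofs for Bounded Variation: Corollary 3 and Theorem 3

*Proof of Corollary 3.* Fix $y$. The bound $|\Delta_su_t(x)|\le|Du_t|((x,x+s])$, valid for almost every $x$, gives
$$\frac1s\int|\Delta_su_t|\,w\,dx\le e^{\Lambda s}\int w\,|Du_t|(dx,y).$$
By lower semicontinuity of total variation, the left side has lower limit at least $\int w\,|Du_t|(dx,y)$ as $s\downarrow0$. Integrating in $y$ and using Fatou's lemma, we obtain
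$$\Omega_{u_t}(h)\le e^\Lambda hN_0(t),\qquad\lim_{h\downarrow0}\Omega_{u_t}(h)/h=N_0(t)/2.\tag{21}$$
By (3), $N\le e^\Lambda N_0$ for every modulus. This gives one direction.

For the converse, use moduli of the form $\omega(s)=\sum_{k\ge1}2^{-k}\min\{s/h_k,1\}$ with $h_k\in(0,1]$. Their profile is
$$N(t)=\sum_{k\ge1}2^{-k}\,\Omega_{u_t}(h_k)/h_k .$$

Suppose that $\int_IN_0\,dt=\infty$ on an interval $I$. By (21) and Fatou's lemma, we can choose $h_k$ so that the $k$th term has integral at least one over $I$. Then $\int_IN\,dt=\infty$.

Suppose that $\mu^{\rm ac}(\{N_0=\infty\})>0$. Choose $h_k$ so that the $k$th term is at least one on $\{N_0=\infty\}$, outside a set of $\mu^{\rm ac}$-measure at most $2^{-k}$. By the Borel–Cantelli lemma, $N=\infty$ holds $\mu^{\rm ac}$-almost everywhere on $\{N_0=\infty\}$.

Finally, if $\mu(\{t\})=0$, then $\tilde t\mapsto\Omega_{u_{\tilde t}}(h)$ is continuous at $t$ for each $h$. If $N_0$ is also bounded near $t$, then (21) and dominated convergence show that $N$ is finite and continuous at $t$. ∎

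*Proof of Theorem 3.* We use the coarea formula and the chain rule (Ambrosio et al. 2000, Theorems 3.40 and 3.96). For each $y$, and each $C^1$ function $\Gamma$ with bounded derivative $\gamma$, they give the identities of measures
$$|DG|=\int_{\mathbb R}|Du_t|\,dt,$$
$$\int_{\mathbb R}\gamma(t)\,Du_t\,dt=D(\Gamma\circ G)=\gamma(G)\,(G'dx+D^cG)+\sum_x\big(\Gamma(G^+)-\Gamma(G^-)\big)\delta_x .\tag{22}$$
These measures depend measurably on the parameters, since they are determined by countably many test functions.

Put $B(t)=\iint\bar\psi\,|Du_t|(dx,y)\,\nu(dy)$. By the coarea formula, $\int B\,dt=\int\bar\psi\,d\mathsf V<\infty$. For almost every $t$, three things then hold:

- $B(t)<\infty$;
- $Du_t(\cdot,y)$ is locally a finite measure for almost every $y$;
- the null set of Assumption 1 is null for $|Du_t|(dx,y)\,\nu(dy)$.

Fix such a $t$. The function $\psi_\varepsilon(\cdot,y)$ is absolutely continuous and vanishes at $\pm\infty$. Integration by parts in (10) gives
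$$H_\varepsilon(t)=\iint\psi_\varepsilon\,Du_t(dx,y)\,\nu(dy).$$
So $|H_\varepsilon(t)|\le B(t)$, and dominated convergence gives $H(t)=\iint\psi\,Du_t(dx,y)\,\nu(dy)$.

Integrating $\psi$ against (22) proves (9) for bounded continuous $\gamma$. Both sides of (9) are integrals of $\gamma$ against finite signed measures. Hence (9) extends to bounded Borel $\gamma$.

The VaR statements follow from Lemma 2(b) and (c). If $L$ is integrable, so is $L_\varepsilon$, because $|F_\varepsilon-F|\le\varepsilon B$ almost everywhere. Dominated convergence in (16) then gives (8), and (7) is a special case. ∎
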